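# How Much Label Noise Can Contrastive Representations Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear head trained on contrastive representations can recover clean labels from heavily corrupted ones. Xue, Whitecross and Mirzasoleiman (2022) proved this for augmentation graphs with $\delta$-compact, disconnected sub-classes. Their noise tolerance decreases with sub-class imbalance and loses a term $O(\sqrt\delta/\beta)$, where $\beta$ is the ridge parameter and the hidden constant grows with the data size and the representation dimension. In this work, we determine the tolerance under the same assumptions. For worst-case flips it equals an explicit function of $\tau=\delta/\beta$, up to an additive $5\delta$, with no dependence on size, imbalance or dimension. For two classes this function is $1/(1+\tau+\sqrt{1+\tau^2})$. We further treat connected sub-classes, which the earlier theorem excludes, and find the loss in tolerance up to a factor that depends only on the asymmetry of the noise. For independent random flips, we show that large disconnected sub-classes tolerate every noise level at which the clean label remains the most likely one, for all $\delta<1$ and $\beta\ge\delta^3$. Finally, we prove an optimal bound on the tail of the spectrum, and use it to reduce the $\sqrt\delta$ term in the error under Gaussian noise to $\delta^2$.

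## 1. Introduction

Labels for large datasets often come from web crawls or crowd workers, and many of them are wrong. Deep networks have enough capacity to memorize such errors (Zhang et al., 2017). Classical remedies change the loss (Ghosh et al., 2017) or select the examples that appear clean (Han et al., 2018). Contrastive learning (Chen et al., 2020) offers another route: learn the representation without labels, and fit only a linear head to the noisy ones.

Xue et al. (2022) explained why this works. They consider an augmentation graph with $\bar K$ sub-classes. Within a sub-class, the edge weights at each vertex agree up to a factor $1+\delta$, and edges between sub-classes are lighter by a factor $\xi$. They bound the spectrum of the representation and the error of a ridge head under Gaussian noise. For $\xi=0$, they prove that the head recovers every clean label when the flip rate satisfies

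$$
\alpha<\frac1{1+\frac{n_{\max}}{n_{\min}}c}-O\Big(\frac{\sqrt\delta}{\beta}\Big). \tag{1}
$$

Here $n_{\min},n_{\max}$ are the extreme sub-class sizes, and $c$ is the largest share of the flips that goes to one class.

This leaves the actual tolerance undetermined. The constant in their proof of (1) grows like $\sqrt{p\,n_{\max}}$ in the representation dimension $p$ and the sub-class size, so for fixed $\delta>0$ the guarantee disappears on large datasets. The bound does not cover $\xi>0$, does not benefit from randomness in the flips, and has no converse.

In this work, we address these limitations without adding assumptions on the graph. For $\xi=0$, we find an explicit function $\alpha_c$ such that the worst-case tolerance lies between $\alpha_c(\delta/\beta)-5\delta$ and $\alpha_c(\delta/\beta)+\delta/2$. In particular, (1) can be replaced by

$$
\alpha<\frac1{1+c}-\frac{\delta}{2\beta}-5\delta. \tag{2}
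$$

We further prove exact recovery for $\xi>0$. For balanced sub-classes, $\delta>0$ and fixed $c$, the tolerance falls short of $1/(1+c)$ by

$$
\Theta\Big(\min\Big\{1,\ \bar K\xi+\big(1+\tfrac1\beta\big)\big(\sqrt{\bar K}\,\delta+\bar K\min\{\delta,\xi\}\big)\Big\}\Big).
$$

We obtain matching bounds for imbalanced sub-classes as well.

Finally, we show that random noise is much less harmful than worst-case noise. Independent flips on disconnected sub-classes are tolerated all the way up to $1/(1+c)$, even when $\delta/\beta$ is large. Under Gaussian noise, the excess error for fixed $\beta$ is quadratic in $\delta$.

The improvements start from the fact that the adjacency matrix of an augmentation graph is a Gram matrix. Compactness therefore bounds the distances between representations within a sub-class. We use this to control the prediction on each individual example.

## 2. Additional Related Work

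**Pre-trained representations and label noise.** Cheng et al. (2021) analyze noisy labels on self-supervised features that are assumed Gaussian. Cui et al. (2023) study noisy labels used during contrastive pre-training. Das and Sanghavi (2023) and Jeong and Chung (2025) study self-distillation for linear probes whose Gram matrix has a prescribed block form. The latter work gives conditions on the corruption matrix for perfect accuracy. In contrast, we take the worst case over all graphs that satisfy the assumptions of Xue et al. (2022), and account for the truncation to $p$ dimensions. To our knowledge, their bounds were the best available in this setting.

The ceiling $(K-1)/K$ for symmetric noise on $K$ classes is well known (Ghosh et al., 2017; Zhu et al., 2024). Worst-case flips have been studied for early-stopped networks on clustered inputs (Li et al., 2020) and through per-example certificates for least-squares heads (Rosenfeld et al., 2020).

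**Theory of contrastive learning.** The augmentation graph and the spectral contrastive loss are due to HaoChen et al. (2021). From Xue et al. (2022) we take the model, the use of Perron vectors, and the bias–variance decomposition. Our row-wise perturbation bounds use the classical contour integral for spectral projections (Kato, 1966).

## 3. Problem Formulation and Background

There are $n$ augmented examples and $K\ge2$ classes. The examples are partitioned into sub-classes $S_1,\dots,S_{\bar K}$ of sizes $n_1,\dots,n_{\bar K}$, each contained in one class. The one-hot clean labels form $Y\in\mathbb R^{n\times K}$, and the observed labels form $\hat Y$.

### 3.1 Self-supervised Contrastive Learning

**Augmentation graph.** A natural example $x^*\sim P$ is augmented according to $\mathcal A(\cdot\mid x^*)$. The graph has weights and degrees

$$
w_{ij}=\mathbb E_{x^*}\big[\mathcal A(x_i\mid x^*)\,\mathcal A(x_j\mid x^*)\big],\qquad d_i=\sum_jw_{ij}.
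$$

Let $A=(w_{ij})$, $D=\operatorname{diag}(d_i)$ and $\bar A=D^{-1/2}AD^{-1/2}$. Both $A$ and $\bar A$ are positive semidefinite. Write $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ for the eigenvalues of $\bar A$.

**Contrastive loss.** Let $f$, with values in $\mathbb R^p$, minimize

$$
-2\,\mathbb E\big[f(x)^\top f(x^+)\big]+\mathbb E\big[(f(x)^\top f(x^-))^2\big],
$$

where $x,x^+$ are views of one natural example and $x,x^-$ are independent. HaoChen et al. (2021) show that the matrix $F$ with rows $\sqrt{d_i}\,f(x_i)^\top$ minimizes $\|\bar A-FF^\top\|_F$. The proofs of Xue et al. (2022) take this minimizer as the representation matrix, and so do we. By the Eckart–Young theorem,

$$
FF^\top=\sum_{s\le p}\lambda_sv_sv_s^\top
$$

for some orthonormal eigenbasis $v_1,\dots,v_n$ of $\bar A$. Throughout, $\bar K\le p\le n$.

### 3.2 Training the Linear Head on Noisy Labels

For $\beta>0$, the head $\hat W$ minimizes $\|\hat Y-FW\|_F^2+\beta\|W\|_F^2$. Its output is

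$$
F\hat W=H\hat Y,\qquad H=\sum_{s\le p}\frac{\lambda_s}{\lambda_s+\beta}\,v_sv_s^\top .
$$

The head *recovers the clean labels* if every row of $H\hat Y$ has a strict maximum at the clean class.

## 4. The Noise Tolerance of the Linear Head

We use the two assumptions of Xue et al. (2022). As in their analysis, weights within a sub-class are positive and indices may coincide.

**Assumption 4.1 (Compact sub-classes).** For some $\delta\in[0,1)$, we have $w_{ij}\le(1+\delta)w_{i'j}$ whenever $i,i',j$ lie in one sub-class.

**Assumption 4.2 (Distinguishable sub-classes).** For some $\xi\in[0,1)$, every weight between different sub-classes is at most $\xi w_0$, where $w_0$ is the smallest weight within any sub-class.

Both are in force from now on. We write

$$
M=\frac n{n_{\min}},\qquad \eta=\delta+2M\xi,\qquad \rho=\sqrt{\delta^2+\bar K\min\{\delta,\xi\}^2}.
$$

For balanced sub-classes, $M=\bar K$.

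When $\xi=0$, we call $F$ *block-structured* if $FF^\top$ is block diagonal with respect to the sub-classes. This is automatic unless $\lambda_p=\lambda_{p+1}>0$, and it is the choice made by Xue et al. (2022, Appendix A.2). All proofs are in the Appendix.

### 4.1 Spectral Properties of the Representations

The squared singular values of $F$ are $\lambda_1,\dots,\lambda_p$. Let $\Pi_I$ be the projection onto the span of $v_1,\dots,v_{\bar K}$.

**Theorem 4.3.** *We have*

$$
\lambda_{\bar K}\ge1-M\xi,\qquad \sum_{s>\bar K}\lambda_s\le\bar K\delta,\qquad \sum_{s>\bar K}\lambda_s^2\le4\bar K\rho^2 .
$$

*Moreover, $\|(I-\Pi_I)y\|\le2\eta\|y\|$ for every $y$ that is constant on each sub-class. The bound $\bar K\delta$ is best possible.*

The earlier bound on the tail sum was $O(\sqrt\delta+\xi)$, with a constant that grows with $p$. Theorem 4.3 shows that neither $p$ nor $\xi$ needs to appear.

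### 4.2 Gaussian Label Noise

**Theorem 4.4.** *Let $M\xi\le1$, and let the columns of $\hat Y-Y$ be independent $\mathcal N(0,\sigma^2I_n/K)$ vectors. Then*

$$
\mathbb E\,\frac1n\|Y-F\hat W\|_F^2\le
\underbrace{\Big(\frac{\beta}{\beta+1-M\xi}\Big)^2+4\eta^2}_{\text{bias}^2}
+\underbrace{\frac{\sigma^2}{n}\Big[\frac{\bar K}{(1+\beta)^2}+\min\Big\{p-\bar K,\ \frac{\bar K\delta}{4\beta},\ \frac{4\bar K\rho^2}{\beta^2}\Big\}\Big]}_{\text{variance}} .
$$

For balanced data, Xue et al. (2022, Theorem 4.4) have excess terms $O(\delta+\xi)$ in the squared bias and $\sigma^2O((\sqrt\delta+\xi)/\beta)$ in the variance. Here both are quadratic in $\delta$, and Appendix B.2 shows that this exponent is optimal. Choosing $\beta=\delta$ gives error at most $\frac54\sigma^2\bar K/n+O(\eta^2)$ in every dimension $p$.

### 4.3 Worst-case Label Flipping

Fix $c\in[\frac1{K-1},1]$. A labeling is *$(\alpha,c)$-bounded* if, in each $S_k$, at most $\alpha n_k$ labels are wrong and at most $c\alpha n_k$ are equal to any one wrong class. The positions of the flips are arbitrary. The proof of (1) also counts flips within each sub-class. Some such condition is needed, since a global budget could be spent on relabeling one whole sub-class.

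Under this model, the clean label is guaranteed to be the most frequent one in each sub-class when $\alpha<1/(1+c)$. For $0<\alpha<1/(1+c)$, define

$$
R=\frac{1-\alpha}{1-\alpha-c\alpha},\qquad
\varphi(R)=\begin{cases}R^2/4,&R\le2,\\ R-1,&R\ge2,\end{cases}\qquad
\psi_c(\alpha)=\alpha\big[cR+(1-c)\varphi(R)\big].
$$

The function $\psi_c$ increases from $0$ to $\infty$. For $\tau>0$, let $\alpha_c(\tau)$ be the solution of

$$
2\tau\,\psi_c(\alpha)=1,
$$

and set $\alpha_c(0)=1/(1+c)$.

**Theorem 4.5 (Disconnected sub-classes).** *Let $\xi=0$, $\delta\in[0,1)$ and $\beta>0$.*

*(i) If $\alpha<\alpha_c(\delta/\beta)-5\delta$ and $F$ is block-structured, then the head recovers the clean labels from every $(\alpha,c)$-bounded labeling.*

*(ii) If $\alpha>\alpha_c(\delta/\beta)+\delta/2$, then there are an augmentation graph with $\bar K$ balanced sub-classes and an $(\alpha,c)$-bounded labeling for which recovery fails at every $p>\bar K$.*

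Thus $\alpha_c(\tau)$ is the exact threshold as $\delta\to0$ with $\delta/\beta\to\tau$. Solving the defining equation gives

$$
\alpha_1(\tau)=\frac1{1+\tau+\sqrt{1+\tau^2}},\qquad
\alpha_c(\tau)\sim\frac{2}{(1+3c)\tau}\quad(\tau\to\infty).
$$

Lemma A.3 gives $\alpha_c(\tau)\ge\frac1{1+c}-\frac\tau2$, which proves (2). Symmetric noise is the case $c=1/(K-1)$, where $1/(1+c)=(K-1)/K$.

We now allow edges between sub-classes. Put

$$
\Delta=M\xi+\Big(1+\frac1\beta\Big)\sqrt M\,\rho .
$$

**Theorem 4.6 (Connected sub-classes).**

*(i) If $\alpha<\frac1{1+c}-200\Delta$, then for every minimizer $F$ the head recovers the clean labels from every $(\alpha,c)$-bounded labeling.*

*(ii) Fix $\delta,\xi\in(0,1)$, $\beta>0$, $\bar K\ge K$ and a rational $M\ge\bar K$. If $\alpha>\frac1{1+c}-\frac c{600}\min\{\Delta,1\}$, then there are an augmentation graph with these parameters and an $(\alpha,c)$-bounded labeling for which recovery fails at $p=\bar K+1$, for every minimizer $F$.*

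The examples in part (ii) show three ways to lose tolerance.

- Edges to other sub-classes can lower the influence of correctly labeled examples. This costs $M\xi$.
- A weak feature shared by all sub-classes lets their wrong labels act together. This costs $(1+1/\beta)\sqrt{M\bar K}\min\{\delta,\xi\}$.
- Truncation to $p$ dimensions can merge weak features of different sub-classes into one coordinate. This costs $(1+1/\beta)\sqrt M\delta$, however small $\xi>0$ is.

### 4.4 Random Label Flipping

A labeling is *$(\alpha,c)$-random* if the labels are independent, their distribution depends only on the sub-class, the clean class has probability at least $1-\alpha$, and each other class has probability at most $c\alpha$. It is *symmetric* if $c=1/(K-1)$ and these bounds are equalities.

**Theorem 4.7.** *Consider an $(\alpha,c)$-random labeling with $t=1-\alpha-c\alpha>0$. Let $\bar\beta=\min\{\beta,1\}$ and $\varepsilon=\eta\big(60+4\sqrt{M\delta/\bar\beta}\big)$. Suppose that one of the following holds:*

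*(a) $\xi=0$, $F$ is block-structured, and $\beta\ge\delta^3$;*

*(b) the noise is symmetric and $\varepsilon\le1/2$;*

*(c) $\varepsilon\le t/2$.*

*Then the head recovers the clean labels with probability at least*

$$
1-nK\exp\Big(-\frac{n_{\min}t^2}{32(1+\delta/\bar\beta)}\Big).
$$

In cases (a) and (b), the tolerance tends to $1/(1+c)$ as $n_{\min}/\log n\to\infty$, with $\delta,\xi,\beta$ fixed. This limit is optimal, because beyond it a wrong label can be more likely than the clean one.

For example, take two classes, $\xi=0$ and $\delta=\beta=0.01$. The worst-case tolerance is between $0.24$ and $0.30$, while large sub-classes tolerate random flips at any rate below $0.5$.

## 5. Conclusion

We determined how much label noise a ridge head on contrastive representations tolerates under compact and distinguishable sub-classes. For disconnected sub-classes, the worst-case threshold is an explicit function of $\delta/\beta$ up to an additive $5\delta$, and random flips are tolerated up to the limit $1/(1+c)$. For connected sub-classes we found the order of the loss, although the numerical constants are loose and the two bounds differ by a factor of order $1/c$. Like the theorems they improve, our results concern the squared loss, exact minimizers of the contrastive loss, and the clean labels of the examples in the graph.

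---

# Appendix

We write $\Lambda=1+\delta$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute row sum.

For an example $i$ of class $r$ and a class $r'\ne r$, the *contrast* is

$$
z=\hat Y(e_r-e_{r'})\in\{1,0,-1\}^n .
$$

Recovery means that $(Hz)_i>0$ for all $i$ and $r'$.

Two conventions apply to all our examples.

**Realizing a graph.** Any matrix $\sum_s\mathbf b_s\mathbf b_s^\top$ with nonzero nonnegative vectors $\mathbf b_s$ is proportional to an augmentation graph. Take $P(s)\propto\|\mathbf b_s\|_1^2$ and $\mathcal A(\cdot\mid s)=\mathbf b_s/\|\mathbf b_s\|_1$. Rescaling affects neither $\bar A$ nor the assumptions.

**The standard labeling.** Let $S_1$ belong to class 1. Its standard labeling leaves a fraction $a=1-\alpha$ clean, assigns a fraction $b=c\alpha$ to class 2, and spreads the remaining fraction $o=(1-c)\alpha$ evenly over the other classes. It is $(\alpha,c)$-bounded because $1-c\le(K-2)c$. Numbers of flipped labels are always rounded down. Our failure conditions are strict inequalities that are continuous in these fractions, so they survive rounding when the sub-classes are large.

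## A. Analysis for Disconnected Sub-classes

In this section $\xi=0$ and $F$ is block-structured.

### A.1 The Linear Head on One Sub-class

Fix a sub-class $S$ of size $m$, and restrict all vectors and matrices to it. Let $V=\sum_{i\in S}d_i$ and $\omega_i=\sqrt{d_i/V}$. Summing Assumption 4.1 gives

$$
d_i\le\Lambda d_j,\qquad w_{ij}\le\frac{\Lambda d_i}{m},\qquad \frac1\Lambda\le m\omega_i^2\le\Lambda\qquad(i,j\in S). \tag{3}
$$

By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of this block of $\bar A$, with unit eigenvector $\omega$. Since $p\ge\bar K$, the block of $H$ is

$$
\frac{\omega\omega^\top}{1+\beta}+H_S,\qquad H_S=\sum_{s\in J}\frac{\lambda_s}{\lambda_s+\beta}v_sv_s^\top, \tag{4}
$$

where the $v_s$, $s\in J$, are orthonormal eigenvectors of the block that are orthogonal to $\omega$.

**Lemma A.1.** *For $x\in\mathbb R^S$, put $\zeta_i=x_i/\omega_i$ and $u_i=(H_Sx)_i/\omega_i$. Let $\mathbb E$ denote averaging with weights $\omega_i^2$. Then $\mathbb Eu=0$ and*

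$$
\beta\,(\max u-\min u)^2\le2\delta\Lambda\,\big(\mathbb E[\zeta u]-\mathbb E[u^2]\big).
$$

*Proof.* The first claim follows from $H_S\omega=0$. Let

$$
\vartheta=\sum_{s\in J}\frac{\sqrt{\lambda_s}}{\lambda_s+\beta}\langle v_s,x\rangle v_s .
$$

Then $H_Sx=\bar A^{1/2}\vartheta$, and

$$
\mathbb E[\zeta u]-\mathbb E[u^2]=x^\top(H_S-H_S^2)x=\beta\|\vartheta\|^2 .
$$

Put $q_{ij}=\bar A_{ij}/(\omega_i\omega_j)=Vw_{ij}/(d_id_j)$. By Cauchy–Schwarz,

$$
(u_i-u_j)^2\le\|\vartheta\|^2\,(q_{ii}+q_{jj}-2q_{ij}).
$$

We have $q_{ii}\ge1$ because $\bar A\succeq\omega\omega^\top$, and $q_{ii}\le\Lambda^2$ by (3). Assumption 4.1 gives $w_{ij}\ge\sqrt{w_{ii}w_{jj}}/\Lambda$, and hence $q_{ij}\ge\sqrt{q_{ii}q_{jj}}/\Lambda$.

The last factor is therefore at most the maximum of the convex function $g^2+h^2-2gh/\Lambda$ on $[1,\Lambda]^2$. Its values at the corners are $2\delta/\Lambda$, $\delta(2+\delta)$ and $2\delta\Lambda$. The largest is $2\delta\Lambda$. ∎

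### A.2 Properties of the Threshold

For $0\le b<a$ with $o=1-a-b\ge0$, and for $\theta\in[0,1]$, let

$$
G(a,b,\theta)=\frac{a(b+o\theta)}{a-b}-o\theta^2 .
$$

Since $\varphi(R)=\max_{\theta\in[0,1]}(R\theta-\theta^2)$, we have

$$
\psi_c(\alpha)=\max_{\theta\in[0,1]}G(1-\alpha,c\alpha,\theta). \tag{5}
$$

The maximum is attained at $\theta=\min\{R/2,1\}\ge1/2$.

**Lemma A.2.** *Let $0<\alpha<1/(1+c)$. Let $\zeta\in[-1,1]$ and $y\in[0,1]$ be random variables with $\mathbb E\zeta_+\ge1-\alpha$ and $\mathbb E\zeta_-\le c\alpha$, where $\zeta_\pm$ are the positive and negative parts. Then*

$$
Q:=\frac{\mathbb E[y]\,\mathbb E[\zeta y]}{\mathbb E\zeta}-\mathbb E[y^2]\le\psi_c(\alpha).
$$

*Proof.* Put $a=\mathbb E\zeta_+$, $b=\mathbb E\zeta_-$ and $o=1-a-b$. Choose $y_1,y_2,y_0\in[0,1]$ with

$$
ay_1=\mathbb E[\zeta_+y],\qquad by_2=\mathbb E[\zeta_-y],\qquad oy_0=\mathbb E[(1-|\zeta|)y].
$$

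Cauchy–Schwarz gives $\mathbb E[y^2]\ge ay_1^2+oy_0^2$. Also,

$$
\mathbb E[y]\,\mathbb E[\zeta y]=(ay_1+by_2+oy_0)(ay_1-by_2)\le a^2y_1^2+ao\,y_0y_1 .
$$

Hence

$$
Q\le\frac{ab\,y_1^2+ao\,y_0y_1}{a-b}-oy_0^2\le G(a,b,y_0).
$$

The partial derivatives of $G$ are

$$
\partial_aG=-\frac{b(b+o\theta)}{(a-b)^2}-\frac{a\theta}{a-b}+\theta^2\le0,\qquad
\partial_bG=\frac{a(b+o\theta)}{(a-b)^2}+\frac{a(1-\theta)}{a-b}+\theta^2\ge0 .
$$

Decrease $a$ to $1-\alpha$, and then increase $b$ to $c\alpha$. This path stays in the domain of $G$, so (5) completes the proof. ∎

**Lemma A.3.** *Let $T=1/(2\psi_c)$. For $0<h<\alpha<1/(1+c)$,*

$$
T(\alpha-h)\ge T(\alpha)+h\max\{T(\alpha),\tfrac12\}.
$$

*Moreover, $\alpha_c(\tau)\ge\frac1{1+c}-\frac\tau2$.*

*Proof.* Write

$$
T(\alpha)=\frac{\chi(\alpha)}2\Big(\frac1\alpha-\frac c{1-\alpha}\Big),\qquad
\chi(\alpha)=\frac1{c+(1-c)\varphi(R)/R}.
$$

The ratio $\varphi(R)/R$ is nondecreasing and at most $1$, and $R$ increases with $\alpha$. So $\chi$ is nonincreasing and at least $1$. Therefore

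$$
T(\alpha-h)-T(\alpha)\ge\frac{\chi(\alpha)}2\Big(\frac1{\alpha-h}-\frac1\alpha\Big)\ge h\,\frac{\chi(\alpha)}{2\alpha}\ge h\max\{T(\alpha),\tfrac12\}.
$$

For $\tau>0$ and $\alpha=\alpha_c(\tau)$,

$$
\tau=T(\alpha)\ge\frac{1-\alpha-c\alpha}{2\alpha(1-\alpha)}\ge2(1-\alpha-c\alpha),
$$

which gives the second claim. ∎

### A.3 Recovery below the Threshold (Proof of Theorem 4.5(i))

Put $\tau=\delta/\beta$. The hypothesis gives $\alpha+5\delta<\alpha_c(\tau)$, so $\delta<1/5$.

Let $z$ be a contrast for the class of $S$. Apply Lemma A.1 to $x=\omega_{\min}z$, so that $|\zeta_i|\le1$. By (3),

$$
\mathbb E\zeta_+=\sum_{z_i=1}\omega_i\omega_{\min}\ge\frac{1-\alpha}\Lambda\ge1-(\alpha+\delta),\qquad
\mathbb E\zeta_-\le c\alpha\Lambda\le c(\alpha+\delta). \tag{6}
$$

In particular, $\mathbb E\zeta>0$. By (4), the sign of $(Hz)_i$ is the sign of

$$
\frac{\mathbb E\zeta}{1+\beta}+u_i .
$$

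Suppose that this is nonpositive for some $i$. Since $\mathbb Eu=0$, the range $\ell=\max u-\min u$ is positive. Lemma A.1 then forces $\delta>0$. Put $y=(u-\min u)/\ell\in[0,1]$. We have

$$
\mathbb Ey=\frac{-\min u}{\ell}\ge\frac{\mathbb E\zeta}{(1+\beta)\ell}.
$$

Dividing the inequality of Lemma A.1 by $2\delta\Lambda\ell^2$ gives

$$
\operatorname{Var}y+\frac\beta{2\delta\Lambda}\le\frac{\operatorname{Cov}(\zeta,y)}\ell .
$$

The covariance is thus positive, and

$$
\frac{\operatorname{Cov}(\zeta,y)}\ell\le(1+\beta)\frac{\mathbb E[y]\operatorname{Cov}(\zeta,y)}{\mathbb E\zeta}=(1+\beta)(Q+\operatorname{Var}y).
$$

We have $\operatorname{Var}y\le1/4$, and $Q\le\psi_c(\alpha+\delta)$ by (6) and Lemma A.2. It follows that

$$
\psi_c(\alpha+\delta)\ge\frac\beta{1+\beta}\Big(\frac1{2\delta\Lambda}-\frac14\Big)=\frac\beta{1+\beta}\cdot\frac{(1-\delta)(2+\delta)}{4\delta\Lambda}.
$$

In terms of $T$, and using $\delta<1/5$,

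$$
T(\alpha+\delta)\le(\tau+\delta)\frac{2(1+\delta)}{(1-\delta)(2+\delta)}\le(\tau+\delta)(1+2\delta). \tag{7}
$$

On the other hand, $T(\alpha+5\delta)>\tau$. Two applications of Lemma A.3 with $h=2\delta$ give first $T(\alpha+3\delta)>\tau+\delta$ and then $T(\alpha+\delta)>(\tau+\delta)(1+2\delta)$. This contradicts (7). ∎

### A.4 Failure above the Threshold (Proof of Theorem 4.5(ii))

Give every sub-class $m$ examples, and use the standard labeling on $S_1$. The other sub-classes have constant weights and clean labels.

If $\alpha>1/(1+c)$, use constant weights on $S_1$ too. The head then outputs the most frequent label, which is wrong. This covers $\delta=0$. In the remaining case we may decrease $\alpha$ slightly and assume

$$
\delta>0,\qquad \alpha_c(\tau)+\delta/2<\alpha<1/(1+c).
$$

Let $\theta$ attain the maximum in (5). On $S_1$, put $y_i=1$ for clean examples, $y_i=0$ for those labeled 2, and $y_i=\theta$ for the rest. Define

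$$
w_{ij}=1+\delta\big(y_iy_j+(1-y_i)(1-y_j)\big)\in[1,\Lambda].
$$

This graph is realizable and satisfies Assumption 4.1. The whole graph has rank $\bar K+1$, so $H=\bar A(\bar A+\beta I)^{-1}$ for all $p>\bar K$.

The degrees in $S_1$ are $d_i=m\,d(y_i)$, where

$$
d(y)=1+\delta\big(y\bar y+(1-y)(1-\bar y)\big)\in[1,\Lambda],\qquad \bar y=a+o\theta .
$$

Since $a>b$ and $\theta\ge1/2$, we have $\bar y\ge1/2$. Thus $b':=b\sqrt{d(1)/d(0)}\ge b$.

Let $X$ have rows $(1-y_i,\ y_i)/\sqrt{d_i}$, and let $B=\begin{pmatrix}\Lambda&1\\1&\Lambda\end{pmatrix}$. The block of $\bar A$ is $XBX^\top$. The block of $H$ is therefore $X(Z+\beta B^{-1})^{-1}X^\top$, where

$$
Z=X^\top X,\qquad \beta B^{-1}=\kappa\begin{pmatrix}\Lambda&-1\\-1&\Lambda\end{pmatrix},\qquad \kappa=\frac1{\tau(2+\delta)} .
$$

For the contrast $z$ between classes 1 and 2, the vector $X^\top z$ is a positive multiple of $(-b',a)^\top$. Also,

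$$
Z_{12}\ge\frac{o\theta(1-\theta)}\Lambda,\qquad Z_{22}\ge\frac{a+o\theta^2}\Lambda .
$$

By Cramer's rule, at an example with $y_i=0$ the value $(Hz)_i$ has the sign of

$$
\begin{aligned}
\kappa(a-\Lambda b')-b'Z_{22}-aZ_{12}
&\le\kappa(a-b)-\frac{b(a+o\theta^2)+ao\theta(1-\theta)}\Lambda\\
&=(a-b)\Big(\kappa-\frac{\psi_c(\alpha)}\Lambda\Big).
\end{aligned}
$$

This is negative if $\frac{2\Lambda}{2+\delta}T(\alpha)<\tau$. That inequality follows from Lemma A.3:

$$
\frac{2\Lambda}{2+\delta}\,T(\alpha)\le\Big(1+\frac\delta2\Big)T(\alpha)\le T\Big(\alpha-\frac\delta2\Big)<\tau .\qquad∎
$$

### A.5 Accuracy under Random Flipping (Proof of Theorem 4.7(a))

We start with two facts that hold for every $\xi$. Fix $i$ and a contrast $z$. Put $h=(1+\beta)He_i$ and $\mu=\langle h,\mathbb Ez\rangle$, where the expectation is now over the labels. If $\mu>0$, Hoeffding's inequality gives

$$
\Pr\big[(Hz)_i\le0\big]\le\exp\Big(-\frac{\mu^2}{2\|h\|^2}\Big). \tag{8}
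$$

For $\lambda\in[0,1]$, the ratio $(1+\beta)/(\lambda+\beta)$ is nonincreasing in $\beta$. Hence

$$
\Big(\frac{(1+\beta)\lambda}{\lambda+\beta}\Big)^2\le\frac{4\lambda^2}{(\lambda+\bar\beta)^2}\le\frac\lambda{\bar\beta}. \tag{9}
$$

Now let $i\in S$. By (3), (4) and (9),

$$
\|(1+\beta)H_Se_i\|^2\le\frac{\bar A_{ii}-\omega_i^2}{\bar\beta}\le\frac{\Lambda-1/\Lambda}{m\bar\beta}\le\frac{2\delta}{m\bar\beta}.
$$

Consequently $\|h\|^2\le2(1+\delta/\bar\beta)/m$.

Let $g=\mathbf 1-2\omega/(\omega_{\min}+\omega_{\max})$. Since $\omega_{\max}\le\sqrt\Lambda\,\omega_{\min}$, its entries have absolute value at most $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)\le\delta/4$. We also have $H_S\mathbf 1=H_Sg$ and $\langle\omega,\mathbf 1\rangle\ge1/\omega_{\max}$. Therefore

$$
\langle h,\mathbf 1\rangle=\omega_i\langle\omega,\mathbf 1\rangle+(1+\beta)\langle H_Se_i,g\rangle
\ge\frac1{\sqrt\Lambda}-\sqrt{\frac{\delta^3}{8\bar\beta}}\ge\frac1{\sqrt8}.
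$$

On $S$, the vector $\mathbb Ez$ is constant and at least $t$. Thus $\mu\ge t/\sqrt8$. Substitute into (8) and take a union bound over the fewer than $nK$ pairs of an example and a wrong class. ∎

## B. Analysis for Connected Sub-classes

We now allow any $\xi\in[0,1)$ and any minimizer $F$. Let $\Pi$ be the orthogonal projection that averages over each sub-class.

### B.1 Eigenvalues and Eigenvectors (Proof of Theorem 4.3)

**Lemma B.1.** *We have $\|\bar A-\Pi\|\le\|\bar A-\Pi\|_\infty\le\eta$. For $i,j\in S_k$, we have $\bar A_{ij}\le\Lambda/n_k$ and $d_j\le(1+\eta)d_i$. The vector $u_{ij}=e_j-\sqrt{d_i/d_j}\,e_i$ satisfies*

$$
u_{ij}^\top\bar Au_{ij}\le\frac{2\delta\Lambda}{n_k},\qquad
\|\bar Au_{ij}\|^2\le\frac{\Lambda^2\delta^2+\bar K\xi^2}{n_k}.
$$

*Proof.* Edges leaving $S_k$ contribute at most $n\xi w_0\le M\xi n_kw_0$ to the degree of a vertex in $S_k$. Edges inside contribute at least $n_kw_0$. With Assumption 4.1, this gives $d_j\le(\Lambda+M\xi)d_i$. It also places both $d_i$ and $d_j$ between $n_kw_{ij}/\Lambda$ and $(\Lambda+M\xi)n_kw_{ij}$. Thus

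$$
1-\delta-M\xi\le n_k\bar A_{ij}\le\Lambda .
$$

An entry of $\bar A$ between $S_k$ and a different $S_l$ lies in $[0,\xi/\sqrt{n_kn_l}]$. Such entries sum to at most $M\xi$ in each row. Hence $\|\bar A-\Pi\|_\infty\le\eta$, and the operator norm bound follows by symmetry.

Next,

$$
u_{ij}^\top\bar Au_{ij}=\frac{w_{ii}+w_{jj}-2w_{ij}}{d_j}\le\frac{2\delta w_{ij}}{d_j}\le\frac{2\delta\Lambda}{n_k}.
$$

Finally, $(\bar Au_{ij})_s=(w_{sj}-w_{si})/\sqrt{d_sd_j}$. In absolute value this is at most $\delta\Lambda/n_k$ for $s\in S_k$, and at most $\xi/\sqrt{n_kn_l}$ for $s\in S_l$ with $l\ne k$. Summing the squares completes the proof. ∎

**The leading eigenvalues.** Let $y$ be constant on each sub-class. Then

$$
y^\top(D-A)y=\frac12\sum_{i,j}w_{ij}(y_i-y_j)^2\le n\xi w_0\|y\|^2\le M\xi\,y^\top Dy .
$$

Such vectors form a space of dimension $\bar K$, so the Courant–Fischer theorem gives $\lambda_{\bar K}\ge1-M\xi$.

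**The tail sum.** Write $w_{ij}=\langle\phi_i,\phi_j\rangle$, and let $U$ be the span of the vectors $\sum_{i\in S_k}\phi_i$, $k\le\bar K$. By the Eckart–Young theorem,

$$
\sum_{s>\bar K}\lambda_s\le\sum_j\frac{\operatorname{dist}(\phi_j,U)^2}{d_j}.
$$

For $j\in S_k$, put $d_j'=\sum_{i\in S_k}w_{ij}\le d_j$, and let $V_k=\sum_{j\in S_k}d'_j$. Projecting onto the $k$-th spanning vector gives $\operatorname{dist}(\phi_j,U)^2\le w_{jj}-(d_j')^2/V_k$. So $S_k$ contributes at most

$$
\sum_{j\in S_k}\Big(\frac{w_{jj}}{d_j'}-\frac{d_j'}{V_k}\Big)\le\Lambda-1=\delta .
$$

The disconnected graph with blocks $\mathbf 1\mathbf 1^\top+\delta I_m$ has tail sum $\bar K\delta(m-1)/(m+\delta)$. This tends to $\bar K\delta$, so the bound is best possible.

**The sum of squares.** Choose one $i$ in each $S_k$, and subtract $\bar Au_{ij}$ from column $j$ of $\bar A$ for every $j\in S_k$. The resulting matrix has rank at most $\bar K$. By Eckart–Young and Lemma B.1,

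$$
\sum_{s>\bar K}\lambda_s^2\le\bar K(4\delta^2+\bar K\xi^2).
$$

The same sum is at most $(\bar K\delta)^2$. Using the first bound when $\xi\le\delta$ and the second otherwise gives $4\bar K\rho^2$.

**Alignment.** We may assume $\eta<1/2$. Weyl's inequality gives $\lambda_{\bar K+1}\le\eta$. If $\Pi y=y$, then

$$
(1-\eta)\|(I-\Pi_I)y\|\le\|(I-\bar A)y\|=\|(\Pi-\bar A)y\|\le\eta\|y\| .\qquad∎
$$

### B.2 Error under Gaussian Noise (Proof of Theorem 4.4)

The expected error is

$$
\frac1n\|(I-H)Y\|_F^2+\frac{\sigma^2}n\operatorname{Tr}H^2 .
$$

On the range of $\Pi_I$, the matrix $I-H$ has norm $\beta/(\beta+\lambda_{\bar K})$. On the orthogonal complement it has norm at most $1$. The columns of $Y$ are constant on sub-classes and $\|Y\|_F^2=n$, so Theorem 4.3 gives the bias bound.

The first $\bar K$ terms of $\operatorname{Tr}H^2$ are each at most $(1+\beta)^{-2}$. Each of the other $p-\bar K$ terms satisfies

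$$
\Big(\frac{\lambda_s}{\lambda_s+\beta}\Big)^2\le\min\Big\{1,\ \frac{\lambda_s}{4\beta},\ \frac{\lambda_s^2}{\beta^2}\Big\}.
$$

Theorem 4.3 now gives the variance bound. ∎

**Sharpness in $\delta$.** Take $\xi=0$ and $\delta>0$. For the bias, let $w_{ij}=g_ig_j$ within each sub-class, where $g_i=1$ on one half and $g_i=\Lambda$ on the other. Each block of $\bar A$ has rank one, with eigenvector proportional to $(\sqrt{g_i})$. Hence

$$
\frac1n\|(I-\Pi_I)Y\|_F^2=\frac{(\sqrt\Lambda-1)^2}{2(1+\Lambda)}.
$$

For $\beta\le1$, the squared bias therefore exceeds $(\beta/(1+\beta))^2$ by $\Theta(\delta^2)$.

For the variance, split each sub-class into $r=\max\{2,\lceil\delta/\beta\rceil\}$ equal groups, with weight $\Lambda$ within groups and $1$ between them. Each block has $r-1$ eigenvalues equal to $\delta/(r+\delta)$. For $p\ge r\bar K$, these contribute $\Theta\big(\bar K\min\{\delta/\beta,\delta^2/\beta^2\}\big)$ to $\operatorname{Tr}H^2$.

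### B.3 Row-wise Perturbation Bounds

Write $H=H_I+H_N$, where $H_I$ contains the first $\bar K$ eigenvectors. Let $N=\sum_{s>\bar K}\lambda_sv_sv_s^\top$.

**Lemma B.2.** *If $\eta\le1/100$, then $\|\Pi_I-\Pi\|_\infty\le20\eta$ and $\|(1+\beta)H_I-\Pi\|_\infty\le60\eta$.*

*Proof.* By Weyl's inequality, the circle $|\zeta-1|=1/2$ encloses exactly the first $\bar K$ eigenvalues of $\bar A$. On this circle,

$$
(\zeta I-\Pi)^{-1}=\frac I\zeta+\frac\Pi{\zeta(\zeta-1)}
$$

has $\|\cdot\|_\infty$ norm at most $6$. The Neumann series and Lemma B.1 give

$$
\|(\zeta I-\bar A)^{-1}-(\zeta I-\Pi)^{-1}\|_\infty\le\frac{36\eta}{1-6\eta}\le40\eta .
$$

Integrating this difference around the circle, which has length $\pi$, and dividing by $2\pi\mathrm i$ yields $\Pi_I-\Pi$. This proves the first bound.

For the second, multiply the integrand by $(1+\beta)\zeta/(\zeta+\beta)$. This function is analytic on the closed disc, equals $1$ at $\zeta=1$, and has modulus at most $3$ on the circle. ∎

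There need not be a spectral gap at $p$, so this argument does not apply to $H_N$. We bound the rows of $N$ instead.

**Lemma B.3.** *If $\eta\le1/100$, then for every $i$,*

$$
N_{ii}\le\frac{4\delta}{n_{\min}},\qquad \|Ne_i\|\le\frac{2\rho}{\sqrt{n_{\min}}}.
$$

*Proof.* Let $X$ be $N^{1/2}$ or $N$. Choose $i$ to maximize $\|Xe_i\|$, and let $S_k$ be its sub-class. Then

$$
\Pi e_i=\gamma e_i+\frac1{n_k}\sum_{j\in S_k}u_{ij},\qquad
\gamma=\frac1{n_k}\sum_{j\in S_k}\sqrt{d_i/d_j}\ge0.99 .
$$

Since $X\Pi_I=0$, Lemma B.2 and the choice of $i$ give

$$
\|X\Pi e_i\|=\|X(\Pi-\Pi_I)e_i\|\le\|(\Pi-\Pi_I)e_i\|_1\,\|Xe_i\|\le0.2\,\|Xe_i\| .
$$

Thus $0.79\,\|Xe_i\|\le\max_j\|Xu_{ij}\|$, and so

$$
\|Xe_i\|^2\le1.61\max_{j\in S_k}\|Xu_{ij}\|^2 .
$$

For $X=N^{1/2}$, use $N\preceq\bar A$ and Lemma B.1 to get the bound on the diagonal of $N$.

For $X=N$, use $N^2\preceq\bar A^2$ and Lemma B.1 to get $\|Ne_i\|^2\le2(\delta^2+\bar K\xi^2)/n_{\min}$. This suffices when $\xi\le\delta$. When $\xi>\delta$, Theorem 4.3 gives

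$$
\|Ne_i\|^2\le\lambda_{\bar K+1}N_{ii}\le\frac{4\bar K\delta^2}{n_{\min}}\le\frac{4\rho^2}{n_{\min}} .\qquad∎
$$

### B.4 Accuracy under Label Flipping (Proofs of Theorems 4.6(i) and 4.7(b), (c))

**Worst-case flips.** The hypothesis of Theorem 4.6(i) implies $\eta\le2\Delta<1/100$. Expanding in the eigenbasis gives $\|H_Ne_i\|\le\|Ne_i\|/\beta$, for every $p$. By Lemmas B.2 and B.3,

$$
\|(1+\beta)H-\Pi\|_\infty\le60\eta+(1+\beta)\sqrt n\,\max_i\|H_Ne_i\|
\le60\eta+2\Big(1+\frac1\beta\Big)\sqrt M\rho\le122\Delta .
$$

Every contrast for example $i$ has $\|z\|_\infty\le1$ and $(\Pi z)_i\ge1-\alpha-c\alpha>200\Delta$. Hence $(Hz)_i>0$. ∎

**Random flips.** Both (b) and (c) imply $\eta\le1/100$. Use the notation of (8), and put $\bar z=\mathbb Ez$. This vector is constant on sub-classes, and $\bar z_i\ge t$. By (9), Theorem 4.3 and Lemmas B.1 and B.3,

$$
\|(1+\beta)H_Ne_i\|^2\le\frac{N_{ii}}{\bar\beta}\le\frac{4\delta}{\bar\beta n_{\min}},\qquad
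\|(1+\beta)H_Ie_i\|^2\le(\Pi_I)_{ii}\le\frac{\bar A_{ii}}{\lambda_{\bar K}}\le\frac2{n_{\min}} .
$$

So $\|h\|^2\le4(1+\delta/\bar\beta)/n_{\min}$.

Since $H_N\bar z=H_N(I-\Pi_I)\bar z$, Lemma B.2 and the alignment bound of Theorem 4.3 give

$$
|\mu-\bar z_i|\le60\eta\|\bar z\|_\infty+\sqrt{\frac{4\delta}{\bar\beta n_{\min}}}\cdot2\eta\sqrt n\,\|\bar z\|_\infty=\varepsilon\|\bar z\|_\infty .
$$

In case (b), the entries of $\bar z$ lie in $\{t,0,-t\}$. In case (c), we use $\|\bar z\|_\infty\le1$. Either way, $\mu\ge t/2$. Inequality (8) and a union bound complete the proof. ∎

### B.5 Matching Examples (Proof of Theorem 4.6(ii))

We may assume $M\xi\le1$. Otherwise, replace $\xi$ by $1/M$, which strengthens Assumption 4.2 and leaves $\min\{\Delta,1\}=1$. By decreasing $\alpha$, we may also assume $\alpha<1/(1+c)$, so that $b<a$ and $b<1/2$.

Let $n_1=m$ and $n_l=m(M-1)/(\bar K-1)$ for $l\ge2$, where $m$ is large and all sizes are even integers. Let $S_1$ be the only sub-class of class 1, and give it the standard labeling. In sub-classes of class 2, flip a fraction $b$ to class 1. In all other sub-classes, flip a fraction $b$ to class 2. Let $z$ be the contrast between classes 1 and 2.

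We construct three graphs. On each one, recovery fails whenever

$$
a-b<b\,\Gamma \tag{10}
$$

for a number $\Gamma$ that depends on the graph.

**Unequal degrees.** For $i\in S_1$, let $y_i=1$ if its label is clean and $y_i=0$ otherwise. For a large $\Omega$, put $w_{ij}=\langle\phi_i,\phi_j\rangle$, where

$$
\phi_i=e_1+\frac{y_i\xi}{\sqrt\Omega}\sum_{l=2}^{\bar K}e_l\quad(i\in S_1),\qquad
\phi_j=\sqrt\Omega\,e_l\quad(j\in S_l,\ l\ge2).
$$

These vectors are nonnegative, so the graph is realizable. Weights between sub-classes are at most $\xi$, and weights within $S_1$ lie in $[1,1+\bar K\xi^2/\Omega]$. Both assumptions hold for large $\Omega$.

The rank is $\bar K$, so $H=\bar A(\bar A+\beta I)^{-1}$, which is continuous in $\bar A$. As $\Omega\to\infty$, the matrix $\bar A$ tends to a block diagonal matrix whose first block is $xx^\top/m$, with

$$
x_i=\big(1+y_i(M-1)\xi\big)^{-1/2}.
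$$

In the limit, $(Hz)_i$ for $i\in S_1$ has the sign of $\langle x,z\rangle$, which is the sign of $a/\sqrt{1+(M-1)\xi}-b$. So for large $\Omega$, recovery fails under (10) with

$$
\Gamma=\sqrt{1+(M-1)\xi}-1\ge M\xi/5 . \tag{11}
$$

**Weak features.** Sort each sub-class by $z$. Put $s_i=1$ on its upper half and $s_i=-1$ on its lower half. The average of $s_iz_i$ over a sub-class equals the average distance of $z$ from an integer median. No value of $z$ has frequency above $1-b$ in any sub-class, so this average is at least $b$. The average of $z$ itself is $a-b$ on $S_1$ and is nonpositive on every other sub-class.

Let $\nu=\min\{\delta,\xi\}/8$ and $\gamma_k=1-\nu n/n_k\ge7/8$. Fix $g\in[0,1]^{\bar K}$ with $g_1=1$. For $i\in S_k$ and $j\in S_l$, define

$$
w_{ij}=\mathbb 1[k=l]\Big(\gamma_k+\frac\delta8s_is_j\Big)+\nu\,(1+g_kg_ls_is_j).
$$

The identity

$$
1+xx'=\tfrac12(1+x)(1+x')+\tfrac12(1-x)(1-x'),
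$$

applied with $|x|,|x'|\le1$, shows that this graph is realizable. Weights within a sub-class are at least $3/4$ and differ by at most $\delta/2$. Weights between sub-classes are at most $\xi/4$. Both assumptions therefore hold.

Every $i\in S_k$ has degree $d_i=n_k$. So $\bar A$ acts as follows.

- On the orthonormal vectors $\mathbf 1_{S_k}/\sqrt{n_k}$, it acts by $B=\operatorname{diag}(\gamma_k)+\nu\mathbf 1\mathbf 1^\top$.
- On the orthonormal vectors $s\,\mathbf 1_{S_k}/\sqrt{n_k}$, it acts by $C=\frac\delta8I+\nu gg^\top$.
- It vanishes on the orthogonal complement of these vectors.

The eigenvalues of $B$ lie in $[7/8,1]$. The largest eigenvalue of $C$ is $\lambda=\delta/8+\nu\|g\|^2\le1/4$. It is simple, with eigenvector $g$. At $p=\bar K+1$, every minimizer thus keeps $B$ and this one eigenvector.

By the Sherman–Morrison formula, $B(B+\beta I)^{-1}=I-\beta(B+\beta I)^{-1}$ has nonnegative off-diagonal entries. Its diagonal entries are at most $1/(1+\beta)$. For $i\in S_1$ with $s_i=-1$, we obtain

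$$
(Hz)_i\le\frac{a-b}{1+\beta}-\frac\lambda{\lambda+\beta}\,bL,\qquad
L=\frac1{\|g\|^2}\sum_lg_l\sqrt{\frac{n_l}{n_1}}\ge1 .
$$

So recovery fails under (10) with

$$
\Gamma=L\,\frac{(1+\beta)\lambda}{\lambda+\beta}\ge\frac12\min\Big\{1,\ \Big(1+\frac1\beta\Big)L\lambda\Big\}. \tag{12}
$$

We make two choices of $g$.

- If $g_l=(\bar K-1)^{-1/2}$ for $l\ge2$, then $L=(1+\sqrt{M-1})/2\ge\sqrt M/2$ and $\lambda\ge\delta/8$. So $L\lambda\ge\sqrt M\delta/16$.
- If $g=\mathbf 1$, then $L=\big(1+\sqrt{(\bar K-1)(M-1)}\big)/\bar K\ge\frac12\sqrt{M/\bar K}$ and $\lambda\ge\bar K\nu$. So $L\lambda\ge\sqrt{M\bar K}\min\{\delta,\xi\}/16$.

**Combining the examples.** We have

$$
\Delta\le M\xi+\Big(1+\frac1\beta\Big)\sqrt M\,\delta+\Big(1+\frac1\beta\Big)\sqrt{M\bar K}\min\{\delta,\xi\}.
$$

One of these three terms is at least $\Delta/3$. By (11) and (12), one of the three graphs has $\Gamma\ge\Gamma_0:=\min\{\Delta,1\}/96$.

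Condition (10) is equivalent to $\alpha>1/(1+c+c\Gamma)$. Since

$$
\frac1{1+c+c\Gamma_0}\le\frac1{1+c}-\frac{c\,\Gamma_0}6\le\frac1{1+c}-\frac c{600}\min\{\Delta,1\}<\alpha,
$$

recovery fails on that graph. ∎
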